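# Value Functions of Minimax Optimization with Nonlinear Coupled Constraints under Slater's Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which functions are value functions of minimax problems with coupled constraints (MCC). We assume that the data have Lipschitz gradients, that the inner problem is a convex program over an arbitrary compact convex set, and that Slater's condition holds. With one outer variable, the value functions are exactly the primitives of functions of finite $q$-variation for some $q<\infty$. With $n$ outer variables, they are characterized by a two-point inequality and include every function with a Hölder continuous gradient. Bilinear constraints always suffice, with an inner set that depends on the function.

Consequently, every 1-Lipschitz function on the unit ball is within $\eta$ of the value function of an MCC with $O(n\log^3(1/\eta))$ inner variables and constraints. Its sensitivity constant, which combines the multiplier bound with the outer derivatives of the data, is $O(\log(1/\eta))$. This order of the sensitivity constant is optimal in the worst case, whereas linear coupling needs order $1/\eta$. We also construct instances with $O(J^3)$ constraints and value function $\varphi(x)=x$ in which $2^{J-1}-1$ spurious KKT points are limits of local minimizers of the penalty-based smooth approximation.

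## 1. Introduction

This paper concerns minimax optimization with coupled constraints (MCC),

$$\min_{x\in X}\varphi(x),\qquad \varphi(x):=\max_{y\in Y}\{f(x,y)\mid c(x,y)\le 0\}.\tag{1}$$

The sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are compact and convex. The objective $f$ is smooth and concave in $y$, and the $p$ components of $c$ are smooth and convex in $y$.

Most algorithms for (1) work with the Lagrangian $L(x,y,\lambda):=f(x,y)-\lambda^\top c(x,y)$. The SPACO method (Anonymous, 2026; Cao et al., 2026) instead minimizes the penalty-based smooth approximation

$$\varphi_{\rho,\sigma}(x):=\max_{y\in Y}\Big\{f(x,y)-\frac\rho2\|[c(x,y)]_+\|^2-\frac\sigma2\|y\|^2\Big\},\tag{2}$$

with $\rho\to\infty$ and $\sigma\to0$. Both approaches seek KKT points, which may be spurious for the problem of minimizing $\varphi$. The SPACO papers give examples in which (2) removes such a point.

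Without coupled constraints, $\varphi$ is weakly convex, and much of nonconvex-concave minimax theory rests on this fact. With coupled constraints and Slater's condition, $\varphi$ is known to be Lipschitz and directionally differentiable. To our knowledge, no description of the resulting class has been available for nonlinear coupling. We therefore ask:

**Which functions are value functions of MCC, and how badly can KKT points and smooth approximations misrepresent them?**

The answer comes from the mixed term $\nabla_xc(x,y)^\top\lambda$ in $\nabla_xL$. For linear constraints this term does not involve $y$. For bilinear constraints it pairs an inner solution with a multiplier, and we show that this pairing can compare two real numbers at all scales at once. Since the pairing has finite rank, it also leaves a specific amount of regularity in $\varphi$.

### 1.1. Contribution

All results concern problems that satisfy Assumption 2.1, which includes Slater's condition.

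**Characterization of value functions.** For $n=1$, a function is a value function if and only if it is the primitive of a function of finite $q$-variation for some $q<\infty$ (Theorem 2.4). For general $n$, we give a necessary and sufficient two-point inequality (Theorem 2.2) and prove the $q$-variation bound along every segment (Theorem 2.3). This yields a polynomial rate for the convergence of $\nabla\varphi_{\rho,\sigma}$ to $\nabla\varphi$ in $L^q$.

**Universality with optimal sensitivity.** Every function with a $\theta$-Hölder gradient is exactly the value function of an MCC with $O(n/\theta^3)$ bilinear constraints. For $\theta<1$, at least $n/\theta$ constraints can be necessary. Approximating all 1-Lipschitz functions on the unit ball to accuracy $\eta$ takes a sensitivity constant of order $\log(1/\eta)$, uniformly in $n$. With linear coupling the order is $1/\eta$ (Section 3).

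**Spurious points.** For $n=1$, the number of KKT points that miss Clarke stationarity by a fixed margin is at most exponential in $p$, with a base determined by the margin and the sensitivity constant. It can be exponential in $p^{1/3}$ with polynomially bounded data, even if one counts only limits of local minimizers of (2) (Section 4).

In our representations the set $Y$ depends on the target function, and we do not claim that projection onto it is cheap. The results describe what MCC can express and are not oracle complexity bounds.

### 1.2. Related Work

Tsaknakis et al. (2023) introduced the min–min–max reformulation for linear coupling and proved NP-hardness. For nonlinear coupling, Lu & Mei (2025) and Zhang et al. (2026) bound the complexity of finding approximate KKT points. Cao et al. (2026) introduce enhanced KKT conditions that exclude some spurious points.

Lipschitz continuity and directional differentiability of value functions are classical (Gol'shtein, 1972; Gauvin & Dubeau, 1982). So is the almost-everywhere envelope formula for saddle points (Milgrom & Segal, 2002), and our starting inequality (5) is the usual one in that theory. Rockafellar (1982) characterized maxima of smooth families, which is the uncoupled case. Nouiehed et al. (2019) show that many value functions, including those of certain quadratic programs, are differences of convex (DC) functions.

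The closest result in spirit is due to Bolte et al. (2024), who realize very irregular functions as values of smooth bilevel programs. Here the convex inner problem and Slater's condition force Lipschitz continuity, and the question is what else they force.

Our proofs borrow several ideas. The logarithmic factorization of the triangular sign matrix goes back to Kwapień & Pełczyński (1970), and its compression by random projection appears in Alon et al. (2013). Superposing scales in a fixed dimension follows Assouad (1983). Our correction of the resulting cross terms resembles the lift of Hölder paths by Lyons & Victoir (2007). Factorizations of divided differences, with logarithmic losses, are central to the theory of operator Lipschitz functions (Aleksandrov & Peller, 2011). Our two-point inequality is a one-sided, finite-rank analogue.

## 2. Characterization of Value Functions

Proofs for this section are in Appendix A. Norms are Euclidean or operator norms unless indicated, and $C$ denotes an absolute constant that may change between occurrences. After scaling, $X$ lies in the unit ball. We call an MCC *regular* if it satisfies the following assumption.

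**Assumption 2.1.**

1. $X$ and $Y$ are nonempty, convex and compact, and $f$ and $c$ have Lipschitz continuous derivatives on $X\times Y$.
2. For every $x\in X$, $f(x,\cdot)$ is concave and each $c_i(x,\cdot)$ is convex on $Y$.
3. For every $x\in X$, some $y\in Y$ satisfies $c(x,y)<0$ componentwise.

A *value function* will always mean the function $\varphi$ of a regular MCC. A *multiplier* at $x$ is a vector $\lambda\ge0$ with $\max_{y\in Y}L(x,y,\lambda)=\varphi(x)$. By compactness, Slater's condition holds with a uniform margin. Hence multipliers exist, and the supremum $\Lambda$ of their norms over $X$ is finite.

Let $M_f$ be the smallest common bound on $\|\nabla_xf\|$ and on the Lipschitz constants of the maps $\nabla_xf(\cdot,y)$. Define $M_c$ in the same way from the Jacobian $\nabla_xc$. The *sensitivity constant* is

$$\kappa:=M_f+\Lambda M_c.\tag{3}$$

It bounds the Lipschitz constant of $\varphi$ and is unchanged when $c$ or $y$ is multiplied by a positive scalar.

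We call an MCC *bilinear* if $f$ is affine and $c$ is affine in each of $x$ and $y$ separately. We call it *separable* if $c$ is the sum of a function of $x$ and a function of $y$. Linear coupling is separable.

### 2.1. A Two-Point Criterion

**Theorem 2.2.** *For $\varphi:X\to\mathbb R$, the following are equivalent.*

1. *$\varphi$ is the value function of a regular MCC.*
2. *$\varphi$ is the value function of a regular bilinear MCC.*
3. *There are an integer $k$ and bounded maps $w:X\to\mathbb R^k$ and $B:X\to\mathbb R^{k\times n}$ such that*

$$\varphi(z)-\varphi(x)\le\langle w(x),B(z)(x-z)\rangle\qquad\text{for all }x,z\in X.\tag{4}$$

The maps $w$ and $B$ need not be continuous. The main work is to find out which functions satisfy (4).

### 2.2. Regularity along Segments and Its Converse

For $q\ge1$, the $q$-variation of a function $g$ on an interval is

$$\operatorname{Var}_q(g):=\sup_{t_0<\dots<t_N}\Big(\sum_{i=1}^N|g(t_i)-g(t_{i-1})|^q\Big)^{1/q}.$$

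**Theorem 2.3.** *Consider a regular MCC and a segment $x(t)=x_0+tv$, $0\le t\le\ell$, in $X$, with $\|v\|=1$. Choose any inner maximizer $y_t$ and multiplier $\lambda_t$ at $x(t)$, and put $g(t):=\langle\nabla_xL(x(t),y_t,\lambda_t),v\rangle$.*

1. *Let $a>0$. If $s_1<t_1\le s_2<t_2\le\dots\le s_N<t_N$ and $|g(t_i)-g(s_i)|>a$ for all $i$, then $N\le(1+32\kappa/a)^{4p+4}$.*
2. *The function $t\mapsto\varphi(x(t))$ is a primitive of $g$. For every $q>4p+4$, we have $\operatorname{Var}_q(g)\le C_{p,q}\,\kappa$, where $C_{p,q}$ depends only on $p$ and $q$.*

For $n=1$ there is no other restriction.

**Theorem 2.4.** *A function $\varphi:[0,1]\to\mathbb R$ is the value function of a regular MCC if and only if*

$$\varphi(x)=\varphi(0)+\int_0^xg(t)\,dt\quad\text{with }\operatorname{Var}_q(g)<\infty\text{ for some }q\in[1,\infty).$$

*Given such a $q$, the MCC can be chosen bilinear with $m,p\le Cq^3$.*

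For example, the primitive of a Weierstrass function is a value function. It is nowhere twice differentiable and is not DC on any interval. In contrast, the primitive of $\sin(1/t)/\log(2/t)$ is continuously differentiable but is not a value function, since its derivative has infinite $q$-variation for every $q$.

Theorem 2.3 also quantifies how well (2) approximates the gradient of $\varphi$, which exists almost everywhere.

**Corollary 2.5.** *For a regular MCC with $\operatorname{int}X\ne\emptyset$ and any $q>4p+4$,*

$$\|\nabla\varphi_{\rho,\sigma}-\nabla\varphi\|_{L^q(X)}=O\big((\sigma+1/\rho)^{1/(q+1)}\big)\qquad\text{as }\sigma+1/\rho\to0.$$

*The implied constant depends on the instance and on $q$.*

## 3. Universality of Bilinear Coupling

We now allow any number of outer variables and track the size of the representation. Proofs are in Appendix B.

### 3.1. Representation

**Theorem 3.1.** *Let $0<\theta\le1$. Suppose that $\varphi$ is differentiable and that, on $X$,*

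$$|\varphi|\le1,\qquad\|\nabla\varphi\|\le1,\qquad\|\nabla\varphi(x)-\nabla\varphi(z)\|\le\|x-z\|^\theta.$$

*Then $\varphi$ is the value function of a regular bilinear MCC with*

$$m,p\le Cn/\theta^3,\qquad\kappa\le C/\theta.$$

*The functions $f$ and $c$ depend only on $n$ and $\theta$, so $\varphi$ enters only through $Y$. The radius of $Y$ and the first and second derivatives of $f$ and $c$ are at most $C\sqrt{n/\theta}$.*

**Corollary 3.2.** *Let $0<\eta\le1/3$. Every 1-Lipschitz function on $X$ is uniformly within $\eta$ of the value function of a regular bilinear MCC with $m,p\le Cn\log^3(1/\eta)$ and $\kappa\le C\log(1/\eta)$.*

Many nonsmooth functions are represented exactly, by the following analogue of Hartman's (1959) theorem for DC functions.

**Corollary 3.3.** *Lipschitz convex functions are value functions. If $\varphi_1,\dots,\varphi_l$ are value functions on $X$, and $\Psi$ is a value function on a compact convex set containing their joint range, then $\Psi(\varphi_1,\dots,\varphi_l)$ is a value function on $X$.*

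### 3.2. Lower Bounds

**Theorem 3.4.** *Let $X$ be the unit ball of $\mathbb R^n$ and let $0<\eta\le1/320$.*

1. *There is a 1-Lipschitz function, independent of $\eta$, such that every regular MCC whose value function is uniformly within $\eta$ of it has $\kappa\ge C^{-1}\log(1/\eta)$.*
2. *There is a 1-Lipschitz function such that every regular separable MCC whose value function is uniformly within $\eta$ of it has $\kappa\ge1/(C\eta)$.*
3. *For $0<\theta<1$, some function satisfying the hypotheses of Theorem 3.1 is not the value function of any regular MCC with $p<n/\theta$.*

Parts 1 and 2 allow any $m$, $p$ and $Y$. The order $1/\eta$ in part 2 is attained without any coupling, by taking $f$ to be a smoothing of the target. In the worst case, separable coupling thus gives no gain in the order of $\kappa$, while bilinear coupling gives an exponential gain.

## 4. An Example: Spurious Local Minimizers of the Penalty-Based Approximation

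Let $X=[0,1]$. A point $x\in(0,1)$ is a KKT point if $\nabla_xL(x,y,\lambda)=0$ for some inner maximizer $y$ and multiplier $\lambda$. Write $\partial\varphi$ for the Clarke subdifferential. Proofs for this section are in Appendix C.

**Proposition 4.1.** *For $a>0$, a regular MCC on $[0,1]$ has at most $(1+32\kappa/a)^{4p+4}$ KKT points $x\in(0,1)$ with $\operatorname{dist}(0,\partial\varphi(x))>a$.*

The next theorem shows that no polynomial in $p$ and $\kappa$ can replace this bound, and that (2) need not remove these points. We keep $\sigma\rho$ constant, as in the schedule of Anonymous (2026).

**Theorem 4.2.** *Fix $\nu>0$. For every integer $J\ge2$, there is a regular bilinear MCC on $[0,1]$ with $\varphi(x)=x$ and $m,p,\kappa=O(J^3)$ such that the following hold for $\sigma\rho=\nu$.*

1. *Every subinterval of $[0,1]$ of length $4\max\{R^2\sigma,2^{-J}\}$ contains a local minimizer of $\varphi_{\rho,\sigma}$, where $R^2=O(J^5)$.*
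2. *As $\rho\to\infty$, at least $2^{J-1}-1$ points of $(0,1)$ are limits of such local minimizers, and these points are KKT points.*

*The radius of $Y$ and the derivatives of $f$ and $c$ are polynomially bounded in $J$. Implied constants depend only on $\nu$.*

The value function has slope one at each of these points. They are limits of exact stationary points of (2), so they also satisfy the Type-II enhanced KKT condition of Cao et al. (2026, Definition 3.12). The theorem concerns the landscape of (2) and makes no claim about the iterates of a particular algorithm.

## A. Proof for Section 2

### A.1. Proof for Theorem 2.2

Clearly 2 implies 1. Assume 1, and choose an inner maximizer $y_x$ and a multiplier $\lambda_x$ at each $x$. We have $\varphi(z)\le L(z,y_z,\lambda_x)$ and $\varphi(x)\ge L(x,y_z,\lambda_x)$. The gradient of $L(\cdot,y_z,\lambda_x)$ is bounded by $\kappa$ and is $\kappa$-Lipschitz. Thus $\varphi$ is $\kappa$-Lipschitz, and

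$$\begin{aligned}\varphi(z)-\varphi(x)&\le L(z,y_z,\lambda_x)-L(x,y_z,\lambda_x)\\&\le\langle\nabla_xL(z,y_z,\lambda_x),z-x\rangle+\tfrac\kappa2\|x-z\|^2.\end{aligned}\tag{5}$$

The last expression is the inner product of $x-z$ with

$$\big(-\nabla_xf(z,y_z)-\tfrac\kappa2z\big)+\nabla_xc(z,y_z)^\top\lambda_x+\tfrac\kappa2x.\tag{6}$$

This gives (4) with $w(x)=(1,\lambda_x,x)$. The next lemma shows that 3 implies 2.

**Lemma A.1.** *Suppose that (4) holds and $\|w\|\le W$ on $X$. Then $\varphi$ is the value function of a regular bilinear MCC with $p=2k$ and $\kappa\le\sqrt2\,W\sup_z\|B(z)\|$. If the matrices $B(z)$ lie in a subspace of dimension $m_0$, one can take $m=m_0+3k+2$.*

*Proof.* By (4), $\varphi$ is bounded. Use inner variables $y=(y_0,B,b,r,\zeta)$ and define

$$\begin{aligned}Y_0&:=\overline{\operatorname{conv}}\{(\varphi(z),B(z),B(z)z):z\in X\},\\Y&:=Y_0\times\{(r,\zeta)\in\mathbb R_+^{2k}\times[0,1]:\|r\|\le\zeta\},\\f(x,y)&:=y_0-W\zeta,\qquad c(x,y):=(Bx-b,\ b-Bx)-r.\end{aligned}\tag{7}$$

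Fix $x$. The inequality $y_0-\varphi(x)\le\langle w(x),Bx-b\rangle$ holds at the generators of $Y_0$ by (4). It is affine in $(y_0,B,b)$, so it holds on $Y_0$. The vector $\lambda=([w(x)]_+,[-w(x)]_+)$ has norm at most $W$. Therefore, for every $y\in Y$,

$$L(x,y,\lambda)=y_0-\langle w(x),Bx-b\rangle+\langle\lambda,r\rangle-W\zeta\le\varphi(x).$$

The generator with $z=x$, together with $(r,\zeta)=0$, is feasible and has objective value $\varphi(x)$. Hence the value function is $\varphi$.

The same generator with $\zeta=1$ and all $r_i=(2k)^{-1/2}$ is a Slater point. If $\lambda\ne0$ is any multiplier, taking $\zeta=1$ and $r=\lambda/\|\lambda\|$ gives $\varphi(x)-W+\|\lambda\|\le\varphi(x)$. Thus $\Lambda\le W$. Finally, $M_f=0$ and $M_c\le\sqrt2\sup_z\|B(z)\|$. $\square$

### A.2. Proof for Theorem 2.3

We may assume $\kappa>0$. Put $G(t,s):=\langle\nabla_xL(x(t),y_t,\lambda_s),v\rangle$, so that $g(t)=G(t,t)$. For $s<t$, let $D(s,t):=(\varphi(x(t))-\varphi(x(s)))/(t-s)$. Applying (5) in both orders gives

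$$G(s,t)-\tfrac\kappa2(t-s)\le D(s,t)\le G(t,s)+\tfrac\kappa2(t-s).\tag{8}$$

Give each $t$ the label

$$Z(t):=\Big(\frac t2,\ \frac{\langle\nabla_xf(x(t),y_t),v\rangle}{M_f},\ \frac{\nabla_xc(x(t),y_t)v}{M_c},\ \frac{\lambda_t}\Lambda\Big)\in\mathbb R^{2p+2},$$

with $0/0:=0$. All labels lie in the unit ball of the norm given by the largest of the four block norms. If $Z(t)$ and $Z(t')$ are within $\delta$ in this norm, then for every $s$,

$$|t-t'|\le2\delta,\qquad|G(t,s)-G(t',s)|\le\kappa\delta,\qquad|G(s,t)-G(s,t')|\le\kappa\delta.\tag{9}$$

By a volume comparison, the unit ball can be partitioned into at most $(1+4/\delta)^{2p+2}$ classes of diameter at most $\delta$.

**Step 1: Alternating classes have similar values of $g$.** Let $r_1<r_2<r_3$, where $r_1$ and $r_3$ have labels in the same class. By (8) and (9),

$$D(r_1,r_2)-D(r_2,r_3)\le G(r_2,r_1)-G(r_2,r_3)+\tfrac\kappa2(r_3-r_1)\le2\kappa\delta,$$

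$$D(r_2,r_3)-D(r_1,r_2)\le G(r_3,r_2)-G(r_1,r_2)+\tfrac\kappa2(r_3-r_1)\le2\kappa\delta.$$

The slope $D(r_1,r_3)$ lies between these two slopes. It is within $2\kappa\delta$ of $g(r_1)$, again by (8) and (9). So both $D(r_1,r_2)$ and $D(r_2,r_3)$ are within $4\kappa\delta$ of $g(r_1)$.

Suppose also that some $r_4>r_3$ is in the class of $r_2$. The same argument for $r_2<r_3<r_4$ puts $D(r_2,r_3)$ within $4\kappa\delta$ of $g(r_2)$. Hence $|g(r_1)-g(r_2)|\le8\kappa\delta$.

**Step 2: Counting.** Take $\delta=a/(8\kappa)$. Within one class, $g$ varies by at most $2\kappa\delta$, so $s_i$ and $t_i$ are in different classes. If two indices $i<j$ had the same ordered pair of classes, then $s_i<t_i<s_j<t_j$ would contradict Step 1. The number of ordered pairs of classes is at most $(1+32\kappa/a)^{4p+4}$, which proves part 1.

**Step 3: Variation and derivative.** We have $|g|\le\kappa$. For any partition and any $j\ge0$, at most $(33\cdot2^j)^{4p+4}$ increments of $g$ have size in $(2^{-j}\kappa,2^{1-j}\kappa]$. Therefore

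$$\operatorname{Var}_q(g)^q\le\sum_{j\ge0}(33\cdot2^j)^{4p+4}(2^{1-j}\kappa)^q,$$

and the series converges for $q>4p+4$.

The map $Z$ is injective, and its image has at most countably many isolated points. For every other $t$, there are $t_j\ne t$ with $Z(t_j)\to Z(t)$. By (8) and (9), the slopes between $t$ and $t_j$ tend to $g(t)$. Thus the Lipschitz function $\varphi(x(\cdot))$ has derivative $g$ almost everywhere. $\square$

### A.3. Proof for Theorem 2.4

Necessity follows from Theorem 2.3. For sufficiency we construct an inner product that compares real numbers, starting with integers.

**Lemma A.2.** *For $J\ge1$, there are vectors $\alpha_d,\beta_d$, $0\le d<2^J$, of dimension at most $CJ^3$ and squared norm at most $CJ$, such that $S(d,d'):=\langle\alpha_d,\beta_{d'}\rangle$ satisfies*

$$S(d,d)=0,\qquad|S(d,d')-\operatorname{sign}(d-d')|\le0.02.$$

*Proof.* Write integers with $J$ binary digits. Index coordinates by pairs $(\pi,\iota)$, where $\pi$ is a binary string of length less than $J$ and $\iota$ is a bit. Let $\alpha_d$ be the indicator of the pairs for which $\pi\iota$ is a prefix of $d$. If $\pi$ is a prefix of $d'$ and is followed in $d'$ by the bit $\iota'$, let the $(\pi,\iota)$ entry of $\beta_{d'}$ be $\iota-\iota'$. Set all other entries to zero.

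These vectors have squared norm $J$. Only the first differing bit contributes to $\langle\alpha_d,\beta_{d'}\rangle$, which therefore equals $\operatorname{sign}(d-d')$.

We use the lemma of Johnson & Lindenstrauss (1984) in its inner-product form. For $N$ vectors and $0<\epsilon<1/2$, some linear map into dimension $O(\epsilon^{-2}\log N)$ changes each of their inner products $\langle u,u'\rangle$, including those with $u=u'$, by at most $\epsilon\|u\|\|u'\|$. Apply it with $N=2^{J+1}$ and $\epsilon=1/(100J)$. Then append the coordinate $1$ to each new $\alpha_d$, and the coordinate $-\langle\alpha_{d'},\beta_{d'}\rangle$ to each new $\beta_{d'}$. $\square$

**Lemma A.3.** *For $0<\theta\le1$, there are maps $P,Q:[0,1]\to\mathbb R^{k_\theta}$, with $k_\theta\le C/\theta^3$ and $\|P\|^2,\|Q\|^2\le C/\theta$, such that $\langle P(s),Q(s)\rangle=0$ and*

$$\operatorname{sign}(s-t)\,\langle P(s),Q(t)\rangle\ge|s-t|^\theta\qquad\text{for all }s,t\in[0,1].$$

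*Proof.* Apply Lemma A.2 with $J=\lceil7/\theta\rceil$, and put $N=2^J$, so that $N^\theta>100$. Fix one base-$N$ expansion $s=\sum_{i\ge0}s_iN^{-i-1}$ for each $s$. Define

$$P(s):=2\Big(\sum_i10^{-i}\alpha_{s_i},\ -\sum_{i\ge j}10^{-i-j}S(s_i,s_j),\ 1\Big),$$

$$Q(t):=\Big(\sum_j10^{-j}\beta_{t_j},\ 1,\ -\sum_{i<j}10^{-i-j}S(t_i,t_j)\Big).$$

The dimension and norm bounds follow from Lemma A.2. Expanding the inner product gives

$$\tfrac12\langle P(s),Q(t)\rangle=\sum_{i\ge j}10^{-i-j}\big[S(s_i,t_j)-S(s_i,s_j)\big]+\sum_{i<j}10^{-i-j}\big[S(s_i,t_j)-S(t_i,t_j)\big].$$

If $s=t$, every term vanishes. Otherwise let $l$ be the first index with $s_l\ne t_l$. Then $s_l-t_l$ has the sign of $s-t$, and $|s-t|\le N^{-l}$.

Every term with $\min\{i,j\}<l$ vanishes. The term $i=j=l$ has the sign of $s-t$ and size at least $0.98\cdot100^{-l}$. The remaining terms have total size at most

$$2.04\,\big((10/9)^2-1\big)\,100^{-l}<0.48\cdot100^{-l}.$$

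Hence $\operatorname{sign}(s-t)\langle P(s),Q(t)\rangle\ge100^{-l}\ge|s-t|^\theta$. $\square$

Now let $V:=\operatorname{Var}_q(g)<\infty$ and $\theta=1/q$. If $V=0$, then $\varphi$ is affine and (4) holds with $k=1$. Otherwise define the nondecreasing function

$$\tau(x):=V^{-q}\operatorname{Var}_q(g|_{[0,x]})^q\in[0,1].$$

Appending a point to a partition shows that $|g(t)-g(s)|\le V|\tau(t)-\tau(s)|^\theta$. Integrating and applying Lemma A.3, we obtain

$$\begin{aligned}\varphi(z)-\varphi(x)&\le g(x)(z-x)+V|x-z|\,|\tau(x)-\tau(z)|^\theta\\&\le(x-z)\big[-g(x)+V\langle P(\tau(x)),Q(\tau(z))\rangle\big].\end{aligned}$$

This is (4) with $k=k_\theta+1$, and Lemma A.1 completes the proof. $\square$

### A.4. Proof for Corollary 2.5

Put $\tilde L:=L+\|\lambda\|^2/(2\rho)-\sigma\|y\|^2/2$. The objective in (2) equals $\min_{\lambda\ge0}\tilde L$. Inserting an exact inner maximizer gives a lower bound on (2), and inserting an exact multiplier gives an upper bound:

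$$-\frac\sigma2\max_{y\in Y}\|y\|^2\le\varphi_{\rho,\sigma}-\varphi\le\frac{\Lambda^2}{2\rho}.$$

Let $\tilde y_x$ maximize (2), and let $\tilde\lambda_x:=\rho[c(x,\tilde y_x)]_+$. The optimality condition for $\tilde y_x$ and concavity show that this pair is a saddle point of $\tilde L(x,\cdot,\cdot)$. Evaluating at a Slater point with uniform margin $\gamma$ gives, for $\sigma\le1$,

$$\gamma\|\tilde\lambda_x\|_1\le\max f-\min f+\tfrac12\max_{y\in Y}\|y\|^2.\tag{10}$$

Since $\tilde L-L$ does not depend on $x$, inequality (5) holds for $\varphi_{\rho,\sigma}$ with $(\tilde y,\tilde\lambda)$ and a constant independent of $\rho$ and $\sigma$. The proof of Theorem 2.3 uses only (5) and a bound on the multipliers, so it applies to $\varphi_{\rho,\sigma}$ as well.

Consequently, on every chord of $X$, the derivative of $\varphi_{\rho,\sigma}-\varphi$ agrees almost everywhere with a function $e$ whose supremum norm and $q$-variation are $O(1)$. Put $\epsilon=\sigma+1/\rho$ and $h=\epsilon^{q/(q+1)}$.

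If the chord is shorter than $h$, then $\int|e|^q=O(h)$. Otherwise cut it into intervals with lengths in $[h,2h]$. The mean of $e$ on each interval is $O(\epsilon/h)$, and the $q$-th powers of its oscillations on the intervals sum to at most $\operatorname{Var}_q(e)^q$. Hence $\int|e|^q=O((\epsilon/h)^q+h)=O(h)$. Fubini's theorem in each coordinate direction gives the claim. $\square$

## B. Proof for Section 3

### B.1. Proof for Theorem 3.1

By Kashin (1977), there is an absolute constant $\gamma_0\in(0,1]$ such that, for every $n$, some linear isometry $U:\mathbb R^n\to\mathbb R^{2n}$ satisfies $\|Uv\|_1\ge\gamma_0\sqrt n\|v\|$ for all $v$. Put $R=3/\gamma_0$. Let $\tau_i(x)$ be the projection of $\frac12+\frac{\sqrt n}{2R}(Ux)_i$ onto $[0,1]$.

Fix $x,z\in X$ and write $\xi=U(x-z)$. Let $I$ be the set of indices at which both $|(Ux)_i|$ and $|(Uz)_i|$ are at most $R/\sqrt n$. Its complement has at most $2n/R^2\le\gamma_0^2n/4$ elements. By the Cauchy–Schwarz inequality,

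$$\sum_{i\in I}|\xi_i|\ge\tfrac12\gamma_0\sqrt n\,\|x-z\|.$$

In the following sum, every term is nonnegative by Lemma A.3. That lemma and Hölder's inequality give

$$\begin{aligned}\sum_{i=1}^{2n}\xi_i\langle P(\tau_i(x)),Q(\tau_i(z))\rangle&\ge\Big(\frac{\sqrt n}{2R}\Big)^\theta\sum_{i\in I}|\xi_i|^{1+\theta}\\&\ge\Big(\frac1{4R\sqrt n}\Big)^\theta\Big(\sum_{i\in I}|\xi_i|\Big)^{1+\theta}\ge\gamma_1\sqrt n\,\|x-z\|^{1+\theta},\end{aligned}$$

where $\gamma_1=\gamma_0^3/48$. Define

$$B(z)v:=\Big(v,\ \big((Uv)_i\,Q(\tau_i(z))\big)_{i\le2n}\Big),\qquad w(x):=\Big(-\nabla\varphi(x),\ \Big(\frac{P(\tau_i(x))}{\gamma_1\sqrt n}\Big)_{i\le2n}\Big).$$

Since $\varphi(z)-\varphi(x)\le\langle\nabla\varphi(x),z-x\rangle+\|x-z\|^{1+\theta}$, inequality (4) holds with $k=n+2nk_\theta$. Both $\|w(x)\|^2$ and $\|B(z)\|^2$ are at most $C/\theta$. The matrices $B(z)$ lie in a subspace of dimension at most $1+2nk_\theta$ that does not depend on $\varphi$.

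Apply Lemma A.1 with $W=\sqrt{C/\theta}$. The remaining bounds follow from (7) if the variable $B$ carries the Frobenius norm, which is at most $\sqrt n\|B\|$. $\square$

### B.2. Proof for Corollaries 3.2 and 3.3

For Corollary 3.2, extend the target to a 1-Lipschitz function on $\mathbb R^n$. After subtracting a constant, it vanishes at the origin. The regularization of Lasry & Lions (1986) gives a 1-Lipschitz function, uniformly within $\eta$ of it, whose gradient is $(C/\eta)$-Lipschitz.

For $\theta=1/\log(1/\eta)$ and $d\ge0$, we have

$$\min\{2,Cd/\eta\}\le2(Cd/\eta)^\theta\le C'd^\theta,$$

with $C'$ absolute. Divide the regularized function by an absolute constant and apply Theorem 3.1. Restoring the scale of $f$ multiplies $\kappa$ by that constant. $\square$

For Corollary 3.3, a Lipschitz convex function has a bounded selection $g$ of subgradients, and $\varphi(z)-\varphi(x)\le\langle g(z),z-x\rangle$ is an instance of (4).

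Call a function of $(x,z)$ *admissible* if it is a finite sum of terms $a(x)b(z)(x_i-z_i)$ with $a$ and $b$ bounded. Condition (4) says that $\varphi(z)-\varphi(x)$ has an admissible upper bound. Exchanging $x$ and $z$ shows that $\varphi(x)-\varphi(z)$ has one too.

Apply (4) to $\Psi$, and split the entries of its maps $w$ and $B$ into positive and negative parts. The increment of $\Psi(\varphi_1,\dots,\varphi_l)$ is then at most a finite sum of terms $\pm a(x)b(z)(\varphi_j(x)-\varphi_j(z))$, with $a$ and $b$ bounded and nonnegative. Each term has an admissible upper bound, so Theorem 2.2 applies. $\square$

### B.3. Proof for Theorem 3.4, Part 1

We use a function of the first coordinate and restrict the MCC to the segment $[0,1]$ on that axis.

**Step 1: The target.** The only cell of level $0$ is $[0,1]$. Divide each cell into sixteen equal intervals, which are alternately *children* and *gaps*, starting with a child. Number the children $0,\dots,7$; they are the cells of the next level. Thus there are $8^j$ cells of level $j$, each of length $h_j=16^{-j}$.

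Let $\varphi_*$ vanish on $(-\infty,0]$ and be the primitive of the function that equals $(-1)^i$ on each gap following a child numbered $i$. The gaps have full measure in $[0,1]$, and $\varphi_*$ is 1-Lipschitz. It takes equal values at the two ends of each cell.

At the left ends of sibling cells of level $j$, its value is higher by $h_j$ for odd children than for even children. Inside a cell of level $j$, it exceeds its value at the left end by an amount between $0$ and $\sum_{i>j}h_i=h_j/15$.

**Step 2: Each level makes a fixed contribution.** Suppose that $|\varphi-\varphi_*|\le\eta$. Let $J\ge1$ be the largest integer with $h_J\ge20\eta$.

Each of the three terms in (6) is an inner product of a function of $x$ and a function of $z$. The products of their supremum norms sum to at most $2\kappa$. Balancing the two factors in each term and concatenating gives vector-valued maps $u,w$ with

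$$\varphi(z)-\varphi(x)\le(x-z)\langle u(z),w(x)\rangle,\qquad A:=\sup\|u\|\cdot\sup\|w\|\le2\kappa.$$

Let $1\le j\le J$. Suppose that $z$ lies in an odd child of level $j$ and $x$ in an adjacent sibling. Then $|x-z|\le3h_j$ and $\varphi(z)-\varphi(x)\ge(\frac{14}{15}-\frac1{10})h_j$. Hence

$$\operatorname{sign}(x-z)\langle u(z),w(x)\rangle\ge\tfrac14.$$

For points in any two different cells of level $j$, the same quantity is at least $-1-2\eta/h_j\ge-\frac54$.

Give the left endpoints of the cells of level $J$ the uniform probability measure. Number the cells of level $j$ from left to right by $a=0,\dots,8^j-1$. Let $u_{j,a}$ and $w_{j,a}$ be the conditional means on these cells. With indices modulo $8^j$, define

$$T_j(u,w):=8^{-j}\sum_{a\text{ odd}}\langle u_{j,a},\,w_{j,a+1}-w_{j,a-1}\rangle.$$

Each parent contributes seven terms between siblings, each at least $\frac14$, and one further term. That term is at least $-\frac54$, except for the last parent, where it is at least $-A$. Therefore

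$$T_j(u,w)\ge\tfrac1{16}-8^{-j}A.\tag{11}$$

**Step 3: The levels are almost orthogonal.** Let $\Delta_iu$ and $\Delta_lw$ be the martingale differences for the successive levels, with $\Delta_0$ the mean. We claim that, for $0\le i,l\le j$,

$$|T_j(\Delta_iu,\Delta_lw)|\le2\cdot8^{-(j-i)/2}\,8^{-(j-l)/2}\,\|\Delta_iu\|_{L^2}\|\Delta_lw\|_{L^2}.\tag{12}$$

Suppose first that $l\le i$. If $l<j$, an odd index $a$ contributes only when it is the last descendant of a cell of level $l$. Hence distinct contributing indices lie in distinct cells of level $i$. Their left neighbors lie in distinct cells of level $l$, and so do their right neighbors. These statements also hold when $l=j$. The Cauchy–Schwarz inequality now bounds the left side of (12) by

$$8^{-j}\cdot8^{i/2}\|\Delta_iu\|_{L^2}\cdot2\cdot8^{l/2}\|\Delta_lw\|_{L^2}.$$

For $i<l$, apply the symmetric argument to $T_j(u,w)=8^{-j}\sum_{a\text{ even}}\langle u_{j,a-1}-u_{j,a+1},w_{j,a}\rangle$.

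Sum (12) over $i$, $l$ and $j$. The Cauchy–Schwarz inequality, Young's convolution inequality and orthogonality of martingale differences give

$$\sum_{j=1}^J|T_j(u,w)|\le2(1-8^{-1/2})^{-2}A\le5A.$$

Together with (11), this yields $J/16\le6A\le12\kappa$. Since $J\ge C^{-1}\log(1/\eta)$, part 1 follows. $\square$

### B.4. Proof for Theorem 3.4, Parts 2 and 3

For part 2, restrict to the same segment. Put $N=\lfloor1/(8\eta)\rfloor$ and $h=1/(2N)\ge4\eta$. Let the target be the distance from $x_1$ to $2h\mathbb Z$.

In the first line of (5), the part of $c$ that depends on $y$ cancels. Expanding $f$ at $z$ and the remaining part of $c$ at $x$ gives

$$\varphi(z)-\varphi(x)\le(a(z)+b(x))(z-x)+\tfrac\kappa2(z-x)^2,\qquad|b|\le\kappa.$$

At a peak $z$ of the target, $\varphi(z)-\varphi(z\pm h)\ge h/2$. Adding the two resulting inequalities gives $b(z-h)-b(z+h)\ge1-\kappa h$. Summing over the $N$ peaks gives $2\kappa\ge N-\kappa/2$, which proves part 2.

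For part 3, let $E\subset[0,1/n]$ be the symmetric two-piece Cantor set with ratio $r<1/2$. On each gap $(t_0,t_0+\ell)$ of $E$, put $\psi(t_0+s\ell)=\ell^{1+\theta}s^2(1-s)^2$. Put $\psi=0$ elsewhere. Then $\psi'$ is $\theta$-Hölder, so a small positive multiple $\varphi$ of $\sum_i\psi(x_i)$ satisfies the hypotheses of Theorem 3.1. Suppose that it is the value function of a regular MCC with $p$ constraints.

Let $x,x'\in E^n$ be at distance $d>0$. In some coordinate, they are separated by a gap of length at least $(1-2r)d/\sqrt n$. Thus some point $z=(1-t)x+tx'$ with $0<t<1$ has $\varphi(z)\ge\gamma d^{1+\theta}$, where $\gamma>0$ does not depend on $x$ and $x'$.

Apply (5) to $(z,x)$ and $(z,x')$, with weights $1-t$ and $t$. Since $\varphi(x)=\varphi(x')=0$,

$$\gamma d^{1+\theta}\le M_c\,d\,\|\lambda_x-\lambda_{x'}\|+\kappa d^2.$$

As $\theta<1$, we obtain $\|\lambda_x-\lambda_{x'}\|=\Omega(d^\theta)$ for small $d$.

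A fixed small cell of $E^n$ contains $\Omega(2^{nj})$ points at mutual distances $\Omega(r^j)$. Their multipliers lie in a bounded subset of $\mathbb R^p$, so a volume comparison gives $2^{nj}=O(r^{-j\theta p})$ as $j\to\infty$. Hence

$$p\ge\frac n\theta\cdot\frac{\log2}{\log(1/r)}.$$

Because $p$ is an integer, choosing $r$ close enough to $1/2$ gives $p\ge n/\theta$. $\square$

## C. Proof for Section 4

### C.1. Proof for Proposition 4.1

Take any finitely many such points $s_1<\dots<s_N$. In Theorem 2.3, choose the inner maximizers and multipliers so that $g(s_i)=0$. We have $g=\varphi'$ almost everywhere, and $\partial\varphi$ is outer semicontinuous. So there is $t_i>s_i$, arbitrarily close to $s_i$, with $|g(t_i)|>a$. Part 1 of Theorem 2.3 bounds $N$. $\square$

### C.2. Proof for Theorem 4.2

**Step 1: The instance.** For $0\le d<2^J$, let $I_d=[d2^{-J},(d+1)2^{-J}]$. Let $\operatorname{lev}(d)$ be the least $j\ge0$ such that $2^{J-j}$ divides $d$. With the vectors of Lemma A.2, put

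$$W:=5J^2\max_d\|\alpha_d\|,\qquad R^2:=8\Big(\max_d\|\beta_d\|^2+\frac{W^2}{2\nu}\Big).$$

Use $Y$ and $c$ from (7), but with

$$Y_0:=\operatorname{conv}\{(R\operatorname{lev}(d),\ \beta_d,\ z\beta_d):0\le d<2^J,\ z\in I_d\},\qquad f(x,y):=x-W\zeta.$$

We have $f\le x$, and a generator with $z=x$ is feasible with $(r,\zeta)=0$. Hence $\varphi(x)=x$. Slater's condition and the bound $\Lambda\le W$ follow as in Lemma A.1. The size bounds follow from $W^2=O(J^5)$.

**Step 2: Marked intervals.** Put $h=R^2\sigma$. Part 1 is vacuous for $h>1$, so assume $h\le1$. Let $j$ be the largest integer in $\{1,\dots,J\}$ with $2^{-j}\ge h/2$. Then $2^{-j}\le\max\{h,2^{-J}\}$.

Call $I_d$ *marked* if $\operatorname{lev}(d)\le j-1$. The right endpoints of the marked intervals are the points $2^{-J}+i2^{1-j}$, $i\in\mathbb Z$, that lie in $[0,1]$. Let $a<a'$ be two consecutive such endpoints, and put $x=a+h/4$. Consecutive marked intervals are separated by a gap of length at least $2^{-j}\ge h/2$. Hence $x\in(a,a')$, and $x$ is at distance at least $h/4$ from every marked interval.

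Using the feasible generators of marked intervals at $a$ and $a'$, we obtain

$$\min\{\varphi_{\rho,\sigma}(a),\varphi_{\rho,\sigma}(a')\}\ge a-\tfrac h2(j-1)^2-\sigma\max_d\|\beta_d\|^2.\tag{13}$$

**Step 3: A lower value in between.** Choose $d_x$ with $x\in I_{d_x}$. Put $w=5J^2\alpha_{d_x}$ and $\bar y_0=Rj$. We claim that, on $Y_0$,

$$\sigma\bar y_0(\bar y_0-y_0)\le\langle w,Bx-b\rangle.\tag{14}$$

It suffices to check the generators. For $z\in I_d$, the right side equals $5J^2(x-z)S(d_x,d)$, which is nonnegative. If $I_d$ is unmarked, the left side is nonpositive. If $I_d$ is marked, the left side is at most $hJ^2$, and the right side is at least $5J^2\cdot0.98\cdot h/4>hJ^2$. This proves (14).

Let $\lambda=([w]_+,[-w]_+)$. On $Y$ we have $\langle\lambda,r\rangle\le W\zeta$, as well as

$$-\tfrac\rho2\|[c]_+\|^2\le-\langle\lambda,c\rangle+\frac{W^2}{2\rho},\qquad-\tfrac\sigma2\|y\|^2\le-\tfrac\sigma2\bar y_0^2+\sigma\bar y_0(\bar y_0-y_0).$$

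Combining these inequalities with (14) gives

$$\varphi_{\rho,\sigma}(x)\le a+\tfrac h4-\tfrac h2j^2+\frac{\sigma W^2}{2\nu}.$$

The right side of (13) exceeds this bound by $\frac h2(2j-1)-\frac h4-\frac h8>0$. So $\varphi_{\rho,\sigma}$ attains its minimum over $[a,a']$ at an interior point $x_\sigma$. Every subinterval of $[0,1]$ of length at least $4\cdot2^{-j}$ contains such a pair $a,a'$, which proves part 1.

**Step 4: The limits.** For small $\sigma$ we have $j=J$, and there are $2^{J-1}-1$ pairs $a,a'$. Since $\varphi_{\rho,\sigma}(x)\to x$ uniformly, $x_\sigma\to a$.

By Danskin's theorem, the saddle point from Appendix A.4 satisfies $\nabla_xL(x_\sigma,\tilde y_{x_\sigma},\tilde\lambda_{x_\sigma})=0$. By (10), these saddle points have a convergent subsequence. Its limit is a saddle point of $L(a,\cdot,\cdot)$ at which $\nabla_xL=0$. Thus $a$ is a KKT point. $\square$
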